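# Adversarial Robustness Without Source Data: A Sharp Margin Threshold for Definable Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when test-time adaptation can be adversarially robust without the source data. The setting is the homogeneous maximin threat model for binary classification on $\mathbb R^d$, with a known attack norm and radius $r$. The pretrained model may carry only a bounded amount of information about the training set.

Suppose the hypothesis class and the norm are definable in an o-minimal structure, as fixed neural architectures and $\ell_p$ norms are. We show that a differentially private summary with finitely many values gives arbitrarily small adversarial error whenever the class separates the data with margin $2r$. The factor 2 is exact. For every norm in dimension at least three and every smaller margin, ReLU networks of some fixed width force constant error on every bounded-information defender, however large the test batch. Below the threshold, we find the worst-case error for $\ell_2$ attacks within a factor of two, and show that it is $1/2$ for $\ell_\infty$ attacks in high enough dimension.

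The results are information-theoretic. The upper bound uses compactness and gives no explicit sample sizes. The lower bounds use data whose diameter is very large compared with $r$.

## 1 Introduction

A test-time adaptation receives a pretrained model $F$ and a batch $U$ of unlabeled test points, and only has to label that batch. Anonymous (2020) formulated its adversarial robustness as a *maximin* game, in which the attacker perturbs the batch first and the defender adapts afterwards. In their experiments, a distribution-matching method that retrains on the source data $D$ resisted their attacks, while a *data-oblivious* method that sees only $F$ and $U$ did not. They ended by asking whether a defender can be both robust and data-oblivious.

This question needs a restriction on $F$, since otherwise $F$ can contain $D$. Source data are usually withheld for reasons of storage or privacy, so we require $F$ to reveal a bounded amount of information about $D$. Under this restriction, no fixed classifier can learn even thresholds on the line (Alon et al., 2019b). Any guarantee must therefore rely on the test batch, in which the attacker has moved every point.

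We show that the answer depends on the ratio between the margin $\rho$ of the data and the attack radius $r$, through the following function of the norm:

$$\pi(\kappa)=\sup\big\{\Pr[\,\|X-\mathbb EX\|\ge\kappa\,]\ :\ X\text{ is a random vector with }\|X\|\le1\big\}.$$

To see why this quantity appears, suppose the defender knows the shape of the data but must infer their position from the batch. The attacker moves most points by $r$ in one direction and a few by $r$ in the opposite direction. After re-centering, those few are displaced by almost $2r$. In general, re-centering turns a perturbation $rX$ into $r(X-\mathbb EX)$.

Our first theorem says that, for every definable class and norm, *no attack does more damage than this*. An oblivious defender achieves error

$$2\,\mathrm{OPT}_\rho+\pi(\rho/r)+\varepsilon,$$

where $\mathrm{OPT}_\rho$ is the best robust error of the class at radius $\rho$. The middle term vanishes at $\rho=2r$. The resulting benchmark, $2\,\mathrm{OPT}_{2r}$, is the one that Montasser et al. (2022) reach with the whole training set available at test time.

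Our second theorem says that this attack cannot be avoided. We construct ReLU classification problems in which no bounded-information summary can record the position of the data. In dimension at least three, the error is then bounded away from zero for every $\rho<2r$. Without the information restriction, margin $r$ is enough for every VC class (Montasser, 2026; Hanneke & Shaeiri, 2026). So, in the worst case over definable classes, *discarding the source data exactly doubles the margin that robustness requires*.

Sections 2 and 3 give the setup, Section 4 states the results, and Section 5 discusses their scope. Proofs and related work are in the appendices.

## 2 Preliminaries

Labels are $\pm1$, and $\mathcal H=\{h_w\}$ is a class of classifiers on $\mathbb R^d$. Fix a norm $\|\cdot\|$. For a distribution or sample $S$, the *margin loss* is

$$\ell_\rho(w;S)=\Pr_{(x,y)\sim S}\big[h_w(x')\neq y\text{ for some }x'\text{ with }\|x'-x\|\le\rho\big].$$

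We put $\mathrm{OPT}_\rho(P)=\inf_w\ell_\rho(w;P)$. For a family $\mathcal A$ of sets, $d_{\mathcal A}(P,P')=\sup_{A\in\mathcal A}|P(A)-P'(A)|$. The empirical distribution of the features of a sample $S$ is $\widehat S$.

**Definable classes.** Fix an o-minimal expansion of the real field. "Definable" means definable in it, with real parameters allowed. A class is definable if $w$ ranges over a definable set and $\{(x,w):h_w(x)=1\}$ is definable.

The real field with exponentiation is o-minimal (Wilkie, 1996). It defines every $\ell_p$ norm and every fixed architecture built from ReLU, sigmoid and softmax units, with unrestricted real weights. See Kratsios et al. (2026) for further architectures. We use three published facts.

- **(F1)** In a definable family of subsets of $\mathbb R$, the number of boundary points is uniformly bounded. Definable families of nonempty sets have definable choice functions. A definable function of one variable is eventually $C^1$ and monotone (van den Dries, 1998).
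- **(F2)** A definable family of sets has finite VC dimension (Laskowski, 1992).
- **(F3)** A Hausdorff limit of members of a uniformly bounded definable family of nonempty compact sets is definable (Marker & Steinhorn, 1994; Lion & Speissegger, 2004).

**Privacy.** An algorithm $\mathcal T$ is $(\alpha,\delta)$-differentially private if $\Pr[\mathcal T(D)\in E]\le e^\alpha\Pr[\mathcal T(D')\in E]+\delta$ for all events $E$ and all $D,D'$ that differ in one example.

## 3 Threat model

### 3.1 The maximin game without source data

The following is the homogeneous, data-oblivious case of the game of Anonymous (2020).

**Definition 1 (Oblivious maximin game).** *The norm and the radius $r>0$ are public. The defender is a pair $(\mathcal T,\Gamma)$ and does not know the distribution $P$.*

*Training time*

- ***(Defender)*** *Receives $D\sim P^n$, computes a summary $F=\mathcal T(D)$, and discards $D$.*

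*Test time*

- *A batch $V=((x_i,y_i))_{i\le m}\sim P^m$ is drawn.*
- ***(Attacker)*** *Knowing $P,D,F,V$ and $\Gamma$, chooses $U=(z_i)_{i\le m}$ with $\|z_i-x_i\|\le r$.*
- ***(Defender)*** *Outputs $m$ labels $\Gamma(F,U)$, possibly using private randomness.*

***Evaluation:*** *The risk $\mathrm{Risk}(P)$ is the expected fraction of wrong labels against the best attacker.*

### 3.2 Bounding what the summary contains

**Definition 2 (Obliviousness).** *Let $\mu_D$ be the law of $\mathcal T(D)$ for fixed $D$, and let $\mu_P=\mathbb E_{D\sim P^n}\mu_D$. A defender is $(K,\beta)$-oblivious if, for every finitely supported $P$,*

$$\Pr_{D\sim P^n,\ F\sim\mu_D}\Big[\frac{d\mu_D}{d\mu_P}(F)>K\Big]\le\beta .$$

*It is* oblivious *if for every $\beta>0$ this holds with some finite $K$.*

This is a bound on approximate max-information (Dwork et al., 2015). It is a weak requirement, so lower bounds against it cover the usual ways of limiting a model.

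**Proposition 1 (Examples of oblivious defenders).**

1. *If $F$ consists of a data-independent random seed and one of $N$ symbols, the defender is $(N/\beta,\beta)$-oblivious for every $\beta$.*
2. *If $I(D;F)\le I$ nats for every $P$, it is $(e^{(I+1)/\beta},\beta)$-oblivious for every $\beta$.*
3. *If $\mathcal T$ is $(\alpha,\delta)$-differentially private, it is $((2e^\alpha)^n,2n\delta)$-oblivious.*

## 4 Locating the threshold

### 4.1 Values of $\pi$

The lower bound uses up one direction of space. For a vector $e\ne0$, define $\pi_e$ like $\pi$, but with $\|X-\mathbb EX\|$ replaced by the distance from $X-\mathbb EX$ to the line $\mathbb Re$. Thus $\pi_e\le\pi$.

**Proposition 2 (Values of $\pi$).** *Let $d\ge3$ and $1\le\kappa\le2$.*

1. *For every norm, $\pi(2)=0$, and $\pi_e(\kappa)\ge1-\kappa/2$ for every $e$.*
2. *For $\ell_2$ and every $e$,*
$$\pi(\kappa)=\pi_e(\kappa)=\begin{cases}1-\sqrt{1-\kappa^{-2}},&\kappa\le\sqrt2,\\ 1-\kappa/2,&\kappa\ge\sqrt2.\end{cases}$$
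3. *For $\ell_\infty$ and a coordinate vector $e$, $\pi_e(\kappa)=1$ whenever $\kappa\le2-2/(d-1)$.*

### 4.2 Provable robustness without source data

**Theorem 1 (Robust oblivious adaptation).** *Let $\mathcal H$ and the norm be definable, and let $\kappa\ge1$ and $\varepsilon,\alpha>0$. There are finite $N,n,m_0$ with the following property. For every $r>0$ there is a defender whose summary takes at most $N$ values, is $(\alpha,0)$-differentially private, and satisfies*

$$\mathrm{Risk}(P)\le2\,\mathrm{OPT}_{\kappa r}(P)+\pi(\kappa)+\varepsilon$$

*for every Borel distribution $P$ and every $m\ge m_0$. For $\kappa=2$, the bound is $2\,\mathrm{OPT}_{2r}(P)+\varepsilon$.*

The defender performs distribution matching. It moves each test point back by at most $r$, so that the batch, together with some hypothesis, matches a stored fingerprint of the source. No bound on the inputs, the weights or their precision is assumed.

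### 4.3 Failure below twice the attack radius

**Theorem 2 (Lower bound).** *Take any norm on $\mathbb R^d$ with $d\ge3$, a vector $e\neq0$, numbers $\kappa'>\kappa\ge1$, and $\varepsilon>0$. There is a width $W$ for which the class of one-hidden-layer ReLU networks of width $W$ has the following property. For all $r,n,m,K,\beta$ and every $(K,\beta)$-oblivious defender, some finitely supported $P$ has $\mathrm{OPT}_{\kappa r}(P)=0$ and*

$$\mathrm{Risk}(P)\ge\tfrac12\,\pi_e(\kappa')\,(1-8\sqrt\beta)-\varepsilon .$$

*The attack perturbs the test points independently and uses neither $D$ nor $F$.*

To combine the theorems, define

$$\mathrm{err}^*(\kappa)=\sup_{\mathcal H\text{ definable}}\ \ \inf_{n,\,m,\ \text{oblivious defender}}\ \ \sup_{P:\ \mathrm{OPT}_{\kappa r}(P)=0}\mathrm{Risk}(P).$$

**Corollary 1 (Sharp threshold).** *Let $d\ge3$ and $\kappa\ge1$.*

1. *For every definable norm, $\mathrm{err}^*(\kappa)=0$ if $\kappa\ge2$, and $\mathrm{err}^*(\kappa)\ge(2-\kappa)/4$ if $\kappa<2$.*
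2. *For $\ell_2$, $\ \pi(\kappa)/2\le\mathrm{err}^*(\kappa)\le\pi(\kappa)$.*
3. *For $\ell_\infty$, $\ \mathrm{err}^*(\kappa)=1/2$ if $\kappa<2-2/(d-1)$.*

This follows from Proposition 2 and the two theorems by letting $\kappa'\downarrow\kappa$ and $\beta,\varepsilon\to0$. The upper bound in part 3 is random guessing.

Under Euclidean attacks, the error therefore grows gradually as the margin falls below $2r$. Under $\ell_\infty$ attacks, it goes from zero to chance within a window of width $2r/(d-1)$.

### 4.4 Maximin versus minimax

In the classic minimax model, the summary must itself determine the classifier. The next statement is a version of the lower bound of Alon et al. (2019b) for Definition 2.

**Proposition 3 (No fixed oblivious model suffices).** *Let $\mathcal H$ be the thresholds on $\mathbb R$, and let $\rho,\varepsilon>0$. If a $(K,\beta)$-oblivious $\mathcal T$ outputs a classifier, then on some $P$ with $\mathrm{OPT}_\rho(P)=0$ its expected error is at least $1/2-2\sqrt\beta-\varepsilon$, even with no attack.*

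Together with Theorem 1, this separates the maximin model from the classic minimax model for oblivious defenders. At margin $2r$, the first allows error near $0$ and the second forces error near $1/2$.

## 5 Scope and future directions

Both theorems concern guarantees that are uniform over scales. On a fixed bounded domain with fixed $\rho>r$, a grid gives a finite description of a robust classifier, but its size grows as the scale shrinks. The sizes in Theorem 1 do not. Correspondingly, Theorem 2 applies on $[0,1]^d$ only when $r$ is extremely small in terms of $n$ and $K$. Several questions remain.

- *Can the defender be made efficient?* Our proof bounds none of $N$, $n$, $m_0$ or the running time.
- *What is the exact error below the threshold?* For $\ell_2$, a factor of two remains.
- *What happens under domain shift?* Anonymous (2020) conjectured that successful clean adaptation by DANN implies maximin robustness. We do not analyze DANN. However, Lemma 4 gives a source distribution and two targets, itself and a translate, that an attacker can make indistinguishable. Without an attacker, re-centering handles both. So clean adaptability alone does not imply robustness at margins below $2r$, even with source data.

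## A Proofs of the first two propositions

### A.1 Proof of Proposition 1

Write $g=\frac{d\mu_D}{d\mu_P}(F)$.

(1) Condition on the seed. If $g>N/\beta$, the symbol has $\mu_P$-probability below $\beta/N$. Such symbols have total probability at most $\beta$.

(2) We have $\mathbb E\log g\le I$. The negative part of $\log g$ has mean at most $\max_t t\log(1/t)\le1$. Apply Markov's inequality to the positive part.

(3) Let $\mu_i$ be the law of $F$ given the first $i$ examples. Privacy gives $\mu_i(E)\le e^\alpha\mu_{i-1}(E)+\delta$. For $E=\{d\mu_i/d\mu_{i-1}>2e^\alpha\}$, this yields $\mu_i(E)\le\mu_i(E)/2+\delta$, so $\mu_i(E)\le2\delta$. Take a union bound over $i$ and multiply the ratios. Sharper statements appear in Rogers et al. (2016). □

### A.2 Proof of Proposition 2

(1) Suppose a point $x$ in the support of $X$ has $\|x-\mathbb EX\|\ge2$. Some linear functional $\lambda$ of norm one has $\lambda(\mathbb EX)-\lambda(x)\ge2$. Hence $\lambda(\mathbb EX)=1$ and $\lambda(x)=-1$. The first equality forces $\lambda=1$ on the support, a contradiction.

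For the lower bound, choose a unit vector $a$ at distance $1$ from $\mathbb Re$. Let $X=-a$ with probability $1-\kappa/2$, and $X=a$ otherwise.

(2) For $\kappa=1$, take $X$ uniform on $\pm a$. The case $\kappa=2$ is part 1. Let $1<\kappa<2$, put $t=1-\|\mathbb EX\|$, and suppose $p=\Pr[\|X-\mathbb EX\|\ge\kappa]>0$. Then $t\le2-\kappa$.

Write $\mathbb EX=(1-t)a$ and $Y=1-\langle X,a\rangle\ge0$. We have $\mathbb EY=t$ and $\|X-\mathbb EX\|^2\le t^2+2(1-t)Y$. By Markov's inequality,

$$p\le G(t):=\frac{2t(1-t)}{\kappa^2-t^2}.$$

Equality is attained in any plane orthogonal to $e$. Put mass $1-G(t)$ on a unit vector $a$. Split the rest equally between the mirror-image unit vectors with $Y=(\kappa^2-t^2)/(2-2t)$, a value that is at most $2$.

The derivative $G'$ has the sign of $t^2-2\kappa^2t+\kappa^2$. So on $[0,2-\kappa]$, the maximum is at $t=\kappa^2-\kappa\sqrt{\kappa^2-1}$ if $\kappa\le\sqrt2$, and at $t=2-\kappa$ otherwise. Substitution gives the formula.

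(3) Set one of the $d-1$ coordinates other than $e$, chosen uniformly, to $-1$, and set all other coordinates to $1$. □

## B Related work

**Robust transduction.** Chen et al. (2022) broke several transductive defenses with stronger attacks, and Agarwal et al. (2021) study robust source-free adaptation experimentally. The closest theorem to ours is that of Montasser et al. (2022). It gives error $2\,\mathrm{OPT}_{2r}+O(\sqrt{\mathrm{VC}/n})$ for every VC class, using $D$ at test time. Our adaptation step follows their idea of searching for a hypothesis that is robust on the batch. Montasser (2026) and Hanneke & Shaeiri (2026) obtain linear dependence on VC dimension without doubling the radius, using unrestricted models. Theorem 2 shows that the doubling is necessary for oblivious ones.

**Private learning with unlabeled data.** Every VC class is privately learnable if clean public unlabeled data are available *before* the private computation (Beimel et al., 2013; Alon et al., 2019a). Here they arrive afterwards and are adversarially perturbed.

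**Borrowed techniques.** Fingerprints are colorings in the spirit of compression with uncertain priors (Haramaty & Sudan, 2014). Lemma 2, which involves no attacker and serves only as a tool, combines the argument behind Chow's (1961) theorem with a back-and-forth step from model theory. Lemma 3 adapts the stabilizer argument of Peterzil & Steinhorn (1999).

The midpoint attack comes from transport lower bounds (Bhagoji et al., 2019). The use of Ramsey's theorem follows Alon et al. (2019b). The reordering step in Lemma 5 is the stability of Hilbert space (Krivine & Maurey, 1981; see also Kalton, 2007).

## C Proof of Theorem 1

Enlarge $\mathcal H$ by all dilations of the input. It remains definable, and $\mathrm{OPT}$ can only decrease. We may therefore take $r=1$ and $\rho=\kappa$.

For a label $y$, the *core* $C_w^y$ is the closure of the set of $x$ such that $h_w\equiv y$ on the closed ball of radius $\kappa$ about $x$. Write $C_w=(C_w^+,C_w^-)$. The two cores are at distance at least $2\kappa$.

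**Lemma 1 (Robust fingerprints).** *For every $\varepsilon>0$ there are $\eta>0$, a family $\mathcal B$ of finite VC dimension, and a map $\Phi(P,w)$ with finite range, defined for finitely supported $P$ on $\mathbb R^d$, with the following property.*

*Suppose $\Phi(P,w)=\Phi(P',w')$. Let $(x,x')$ be a finitely supported random pair with $\|x-x'\|\le2$, whose marginals are within $\eta$ of $P$ and $P'$, respectively, in $d_{\mathcal B}$. Then*

$$\Pr\big[x\in C_w^y\text{ and }x'\in C_{w'}^{-y}\text{ for some }y\big]\le\pi(\kappa)+\varepsilon .$$

**The algorithms $(\mathcal T,\Gamma)$.** Assume $\varepsilon<1/4$.

1. **Training time.** For each $j$ in the range of $\Phi$, let
$$q_j(D)=\min\Big\{2,\ \inf\big[\ell_\kappa(w;D)+\tfrac4\eta\, d_{\mathcal B}(P^*,\widehat D)\big]\Big\}.$$
The infimum is over $n$-point empirical distributions $P^*$ and parameters $w$ with $\Phi(P^*,w)=j$. Changing one example changes $q_j$ by at most $\Delta=(1+4/\eta)/n$. Output $F=j$ with probability proportional to $\exp(-\alpha q_j/(2\Delta))$. This is the exponential mechanism, so it is $(\alpha,0)$-private (McSherry & Talwar, 2007).

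2. **Test time.** An *explanation* of $U$ consists of an $n$-point empirical distribution $P'$, a parameter $w'$ and points $x_1',\dots,x_m'$. It must satisfy $\Phi(P',w')=F$ and $\|x_i'-z_i\|\le1$, and the empirical distribution of the $x_i'$ must be within $\eta$ of $P'$ in $d_{\mathcal B}$.

   Choose an explanation with the fewest $x_i'$ outside $C_{w'}^+\cup C_{w'}^-$. Label $z_i$ with $-1$ if $x'_i\in C_{w'}^-$, and with $+1$ otherwise. Break ties by taking the lexicographically first label vector. If there is no explanation, output all $+1$.

**Analysis.** Taking $P^*=\widehat D$ shows that $\min_jq_j\le\inf_w\ell_\kappa(w;D)$. The range of $\Phi$ does not depend on $n$. So for large $n$, with probability at least $1-\varepsilon$, we have $q_F\le\min_jq_j+\varepsilon$. Then some $(P^*,w)$ with fingerprint $F$ satisfies

$$d_{\mathcal B}(P^*,\widehat D)\le\eta/2,\qquad \ell_\kappa(w;D)\le\inf_{\bar w}\ell_\kappa(\bar w;D)+2\varepsilon .$$

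Both $\mathcal B$ and the definable family of margin-loss sets have finite VC dimension. For large $n$ and $m$, with probability at least $1-\varepsilon$, we therefore have $d_{\mathcal B}(\widehat D,\widehat V)\le\eta/2$, and all margin losses on $D$ and $V$ are within $\varepsilon$ of their expectations.

On these events, $\ell_\kappa(w;V)\le\mathrm{OPT}_\kappa+5\varepsilon$. Moreover, $(P^*,w,x_1,\dots,x_m)$ is an explanation of every $U$ that the attacker can submit.

If the chosen explanation mislabels $z_i$, one of three things happens.

- $x_i\notin C_w^{y_i}$. This affects a fraction at most $\ell_\kappa(w;V)$.
- $x_i'$ lies in neither core of $w'$. By minimality, this also affects a fraction at most $\ell_\kappa(w;V)$.
- $x_i\in C_w^{y_i}$ and $x_i'\in C_{w'}^{-y_i}$. Since $\|x_i-x'_i\|\le2$, Lemma 1 with a uniformly random $i$ bounds this fraction by $\pi(\kappa)+\varepsilon$.

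The risk is thus at most $2\,\mathrm{OPT}_\kappa+\pi(\kappa)+13\varepsilon$. Rescaling $\varepsilon$ proves the theorem. □

**Measurability.** The construction below uses only definable conditions and rounding to finitely many grids. Once the grid cells of all the points involved are fixed, every condition above is definable. There are countably many choices of cells, so $\mathcal T$ and $\Gamma$ are Borel.

### C.1 Proof of Lemma 1

**Outline.** If ever finer fingerprints all failed, we could pass to a limit of the counterexamples. In that limit the two hypotheses, viewed from a typical data point, are translates of each other. Recurrence then identifies the translation with the mean displacement of the points, which produces $\pi$.

**The space of closed sets.** Identify a closed subset of $\mathbb R^d$ with its image on the sphere under inverse stereographic projection, with the pole added. Hausdorff distance makes the closed sets, including the empty set, a compact metric space. Convergence in it is Painlevé–Kuratowski convergence (Rockafellar & Wets, 1998, Ch. 4). Translation is jointly continuous, and the relation $x\in C$ is closed. We give tuples of sets the maximum metric and translate them componentwise.

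For $v=(w,w')$, define the *view from $x$* by

$$Z(x,v)=(C_w-x,\ C_{w'}-x).$$

Let $\mathcal Z$ be the closure of the set of all views. It is compact and translation invariant. By (F3), its elements are tuples of definable sets. The separation $2\kappa$ between the two cores of a hypothesis persists in limits.

Let $O_1,O_2,\dots$ list the open balls of $\mathcal Z$ that have rational radii and centers in a countable dense set.

**The fingerprints.** For each $i$, the sets

$$B_i(v,R)=\{x:\ Z(x+a,v)\in O_i\text{ for some }\|a\|_\infty\le R\}$$

form one definable family with parameter $(v,R)$. Lemma 2 gives it a family $\mathcal A_i$ and a constant $c_i$, *neither of which depends on $R$*. Enlarge $\mathcal A_i$ to contain all differences of two sets of this form.

Fix an integer $b$ such that $\|u\|\le2$ implies $\|u\|_\infty\le b$. For integers $0\le\sigma<R$, let $[x]_{R,\sigma}$ round each coordinate of $x$ down to $\sigma+R\mathbb Z$. If $\|x-x'\|\le2$, the two roundings differ for at most $db$ values of $\sigma$. Let $P^R$ be the law of $[x]_{R,\sigma}$ for $x\sim P$ and uniform $\sigma$, and put $\eta_R=(db+2)/R$.

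The *order-$k$ description* of $(P,v)$ records:

- (a) for all positive integers $i,R\le k$, the fingerprint that Lemma 2 assigns to $B_i(v,R)$ under $P^R$ at tolerance $\eta_R$;
- (b) for each $O$ in the Boolean algebra generated by $O_1,\dots,O_k$, the integer $\lfloor kP\{x:Z(x,v)\in O\}\rfloor$.

Let $\Phi_k(P,w)$ be the set of descriptions of $(P,(w,w'))$ as $w'$ varies. This map has finite range.

Let $\mathcal B_k$ consist of all the sets in (b), together with the preimages of members of $\mathcal A_i$ under $[\cdot]_{R,\sigma}$ for $i,R\le k$. By (F2), it has finite VC dimension. We claim that $\Phi_k$, $\mathcal B_k$ and $\eta=1/k$ work for some $k$.

**Step 1: a limit of counterexamples.** Suppose not, and take a counterexample $P,w,P',w',(x,x')$ for every $k$. Put $v=(w,w')$. Since $\Phi_k(P,w)=\Phi_k(P',w')$, there is $v'=(w',w'')$ such that $(P,v)$ and $(P',v')$ have the same description.

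The random tuples

$$(C_w-x,\ C_{w'}-x,\ C_{w''}-x,\ x'-x)$$

take values in the compact space of all $(M_0,M_1,M_2,u)$ with $(M_0,M_1),(M_1,M_2)\in\mathcal Z$ and $\|u\|\le2$. Along a subsequence, they converge in law to a random $(M_0,M_1,M_2,u)$.

Say that a *flip* occurs if $0\in M_0^y$ and $u\in M_1^{-y}$ for some $y$. This event is closed, so

$$\Pr[\text{flip}]\ge\pi(\kappa)+\varepsilon. \tag{1}$$

By (b), the laws of $Z(x,v)$ and $Z(x',v')$ differ by at most $3/k$ on each atom generated by $O_1,\dots,O_j$, for $j\le k$. By compactness, the largest diameter of these atoms tends to $0$ as $j\to\infty$. Therefore

$$(M_0,M_1)\quad\text{and}\quad(M_1,M_2)-u\quad\text{have the same law.} \tag{2}$$

**Step 2: the two pairs are translates.** Fix $i,R$, and let $k\ge\max(i,R)$. Comparing through the roundings of $x$ and $x'$ gives

$$d_{\mathcal A_i}(P^R,P'^R)\le1/k+db/R+1/k\le\eta_R.$$

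By (a) and Lemma 2, $P^R\big(B_i(v,R)\triangle B_i(v',R)\big)\le c_i\eta_R$.

Let $G_{i,R}$ be the event that $(M_0,M_1)\in O_i$, while $(M_1,M_2)-a\notin\overline{O_i}$ for all $\|a\|_\infty\le2R$. This event is open. If the $k$th tuple lies in it, every rounding $[x]_{R,\sigma}$ belongs to $B_i(v,R)\setminus B_i(v',R)$. That has probability at most $c_i\eta_R+1/k$. In the limit, $\Pr[G_{i,R}]\le c_i\eta_R$.

If $(M_0,M_1)$ is not a limit of translates of $(M_1,M_2)$, then for some $i$ the event $G_{i,R}$ holds for every $R$. Since $\eta_R\to0$, this has probability zero. The same argument applies with the two pairs exchanged. By Lemma 3(2), almost surely

$$M_1=M_0+s\quad\text{and}\quad M_2=M_1+s\quad\text{for some }s\in\mathbb R^d. \tag{3}$$

**Step 3: a stationary walk.** By (2), there is a stationary Markov chain $(Z_j,u_j)_{j\ge0}$ in which every triple $(Z_j,u_j,Z_{j+1})$ has the law of $\big((M_0,M_1),\,u,\,(M_1,M_2)-u\big)$.

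Put $x_j=u_0+\dots+u_{j-1}$. The second component of $Z_j$, translated by $-u_j$, is the first component of $Z_{j+1}$. So we may write $Z_j+x_j=(N_j,N_{j+1})$.

By (3), there are vectors $s_j$ with $N_{j+1}=N_j+s_j$ and $N_{j+2}=N_{j+1}+s_j$. Put $s=s_0$. If $N_{j+1}=N_j+s$, then $N_{j+2}=N_j+s+s_j=N_{j+1}+s$. By induction, $N_j=N_0+js$ for all $j$.

Let $S=\mathrm{Stab}(N_0)$ be the subspace of translations that fix $N_0$, as in Lemma 3. A flip at time $j$ means that $x_j\in N_j^y$ and $x_j+u_j\in N_j^{-y}+s$ for some $y$. The two cores are $S$-invariant and at distance at least $2\kappa$. Hence

$$\text{a flip at time }j\text{ implies }\ \|u_j-s'\|\ge2\kappa\ \text{ for every }s'\in s+S. \tag{4}$$

**Step 4: the translation is the mean step.** By Poincaré recurrence, almost surely $Z_J\to Z_0$ along some sequence $J\to\infty$. In particular, $N_0+Js-x_J\to N_0$. By Lemma 3(1), $Js-x_J$ stays at bounded distance from $S$. So the distance from $x_J/J$ to $s+S$ tends to zero.

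Pass to a subsequence along which the empirical distribution of $u_0,\dots,u_{J-1}$ converges to a law $\nu$ on the ball of radius $2$. Its mean $\bar u$ lies in $s+S$. By (4), the upper limit of the frequency of flips along this subsequence is at most

$$\nu\{u:\|u-\bar u\|\ge2\kappa\}\le\pi(\kappa).$$

By Birkhoff's theorem, the frequency of flips converges almost surely, and its limit has expectation $\Pr[\text{flip}]$. Thus $\Pr[\text{flip}]\le\pi(\kappa)$, contradicting (1). □

### C.2 Tools

**Lemma 2 (Fingerprints without an attacker).** *For every definable family $\{h_w\}$ of $\pm1$-valued functions on $\mathbb R^d$, there are a definable family $\mathcal A$ and a constant $c$ with the following property. For every $\eta>0$ there is a map $\phi$ with finite range such that, for finitely supported $P$ and $P'$,*

$$\phi(P,w)=\phi(P',w')\ \text{ and }\ d_{\mathcal A}(P,P')\le\eta\quad\Longrightarrow\quad P(h_w\ne h_{w'})\le c\eta .$$

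*Proof.* The property is preserved by any fixed Boolean combination of families: concatenate the fingerprints, take the union of the families $\mathcal A$, and add the constants. We use induction on $d$. For $d=0$, let $\phi$ be the value of $h_w$.

Write $x=(\bar x,t)\in\mathbb R^{d-1}\times\mathbb R$. By (F1), there are definable functions $g_{w,1}(\bar x)<\dots<g_{w,k}(\bar x)$ such that $h_w(\bar x,\cdot)$ is constant on each of the $k+1$ open intervals they determine.

So $h_w$ is a fixed Boolean combination of the tests $t>g_{w,i}(\bar x)$, the tests $t\ge g_{w,i}(\bar x)$, and its values on the $2k+1$ points and intervals. Those values depend only on $(\bar x,w)$, so induction covers them. It remains to treat the case where $h_w=+1$ exactly when $t>g_w(\bar x)$. The case $\ge$ is identical.

For $v=(w,w')$, let $f_v(\bar x)=+1$ if $g_w(\bar x)\le g_{w'}(\bar x)$, and $-1$ otherwise. Then

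$$(h_w-h_{w'})f_v=|h_w-h_{w'}|.$$

Induction gives $\mathcal A_0,c_0,\phi_0$ for the family $\{f_v\}$. With $\bar P$ the marginal of $\bar x$, define

$$\phi(P,w)=\Big\{\big(\phi_0(\bar P,v),\ \lfloor\mathbb E_P[h_wf_v]/\eta\rfloor\big):\ v\text{ any pair of parameters}\Big\}.$$

Let $\mathcal A$ contain the cylinders over $\mathcal A_0$ and all the sets $\{h_w=f_v\}$.

Assume the hypotheses of the implication, and take $v=(w,w')$. Equality of fingerprints gives $v'$ with $\phi_0(\bar P',v')=\phi_0(\bar P,v)$ and $|\mathbb E_{P'}[h_{w'}f_{v'}]-\mathbb E_P[h_wf_v]|\le\eta$. By induction, $P(f_v\ne f_{v'})\le c_0\eta$. Therefore

$$2P(h_w\ne h_{w'})=\mathbb E_P[h_wf_v]-\mathbb E_P[h_{w'}f_v]\le3\eta+\mathbb E_P[h_{w'}(f_{v'}-f_v)]\le(3+2c_0)\eta.\qquad\square$$

**Lemma 3 (Limits of translates).** *Let $Z,Z^*$ be tuples of closed definable sets. Then $\mathrm{Stab}(Z)=\{a:Z+a=Z\}$ is a linear subspace, and:*

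1. *If $Z+a_j\to Z$, the $a_j$ stay at bounded distance from $\mathrm{Stab}(Z)$.*
2. *If each of $Z,Z^*$ is a limit of translates of the other, they are translates of each other.*

*Proof.* The set $S=\mathrm{Stab}(Z)$ is a closed subgroup of $\mathbb R^d$. It is definable, so it has finitely many connected components and is a subspace.

Suppose $Z+a_j\to Z^*$. We may take $a_j\in S^\perp$. By continuity, $S\subseteq\mathrm{Stab}(Z^*)$. We show that this inclusion is strict if $(a_j)$ is unbounded.

In that case, for every $t>0$ some $a\in S^\perp$ has $\|a\|_2\ge t$, with $Z+a$ within $1/t$ of $Z^*$. By (F1), we can choose such an $a(t)$ definably. For large $t$, this curve is $C^1$ with nonzero derivative, and its unit tangent converges to some $a^*\in S^\perp$.

Fix $\lambda>0$, and let $a(t')$ be the point at arc length $\lambda$ beyond $a(t)$. As $t\to\infty$, we have $a(t')-a(t)\to\lambda a^*$, while both $Z+a(t)$ and $Z+a(t')$ tend to $Z^*$. So $\lambda a^*\in\mathrm{Stab}(Z^*)\setminus S$.

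Taking $Z^*=Z$ gives part 1. In part 2, the two stabilizers contain each other. Hence $(a_j)$ is bounded, and any limit point $a$ satisfies $Z^*=Z+a$. □

## D Proofs of Theorem 2 and Proposition 3

By scaling, take $r=1$ in Theorem 2. Write $|x|_e$ for the distance from $x$ to $\mathbb Re$. We use two lemmas, proved in D.3. The first builds a configuration that can be confused with its own translate.

**Lemma 4 (Cycles).** *For $d\geq3$, $\kappa'>\kappa\geq1$ and $\delta>0$, there are $s\in\mathbb R^d$ and labeled points $(p_i,y_i)_{i\in\mathbb Z_q}$ such that:*

1. *$\|p_{i+1}+s-p_i\|\le2$ for all $i$;*
2. *$|p_i-p_{i'}|_e>2\kappa$ whenever $y_i\ne y_{i'}$;*
3. *$y_i\ne y_{i+1}$ for at least $(\pi_e(\kappa')-\delta)q$ indices $i$.*

The second says that an oblivious summary cannot tell low levels from high levels. Let $\Omega$ be a finite probability space. For $\omega\in\Omega$ and *levels* $j\in[L]$, let $P_{\omega,j}$ be finitely supported labeled distributions.

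For a set or multiset $A$ of levels, let $P_{\omega,A}$ be the uniform mixture over $A$. Let $\mu_{\omega,A}$ be the law of the summary trained on this mixture. Let $f_A(\omega)$ be the square root of its density with respect to a common dominating measure. Then $f_A$ is a unit vector for the Hilbert norm $\|f\|_\Omega^2=\mathbb E_\omega\|f(\omega)\|_2^2$. We use the standard inequalities

$$\mathrm{TV}(\mu,\mu')\le\|\sqrt\mu-\sqrt{\mu'}\|_2,\qquad\|\sqrt\mu-\sqrt{\mu'}\|_2^2\le2\,\mathrm{TV}(\mu,\mu').$$

**Lemma 5 (Hidden levels).** *For all $n,K,\beta$ and $\delta>0$, there is $L$ with the following property. For every $(K,\beta)$-oblivious $\mathcal T$ on $n$ examples, and every $\Omega$ and $(P_{\omega,j})$ as above, there are nonempty $A,B\subseteq[L]$ with $\max A<\min B$ and $\|f_A-f_B\|_\Omega\le2\sqrt\beta+\delta$.*

### D.1 Proof of Theorem 2

We may assume $8\sqrt\beta<1$. Fix $\delta$ small in terms of $\varepsilon$, and take the cycle of Lemma 4.

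**The width.** Let $\Pi$ be the quotient map onto $\mathbb R^d/\mathbb Re$. For each label $y$, let $E^y$ be the image under $\Pi$ of the closed $\kappa$-balls around the points $p_i$ with label $y$. These are disjoint compact sets.

One-hidden-layer ReLU networks are dense in the continuous functions on a compact set (Leshno et al., 1993). So some such network $g$ has sign $y$ on a neighborhood of $E^y$, for both labels. Let $W$ be its width. It does not depend on the defender.

**The distributions.** Now fix the defender and take $L$ from Lemma 5. For $\omega=(\xi,\zeta,a)\in\mathbb Z^L\times\mathbb Z^L\times\mathbb Z$ and an integer $M$, put

$$t_j=\sum_{l\ge j}\xi_lM^l,\qquad v_j=a-\sum_{k\le l<j}\zeta_k\xi_lM^{l-k}.$$

Let $P_{\omega,j}$ be the law of $(t_je+v_js+p_i,\ y_i)$ for uniform $i\in\mathbb Z_q$. Let $\Omega$ be uniform on $[Q]^L\times[Q]^L\times[R]$. We choose $Q$ large, then $M$, then $R$.

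**They have margin $\kappa$.** Let $\xi,\zeta\in[Q]^L$, and let $a$ be any integer. Put $b=\sum_k\zeta_kM^{-k}\le LQ/M$. Expanding the product gives

$$|v_j-a+b(t_1-t_j)|=\sum_{l<j}\sum_{k>l}\zeta_k\xi_lM^{l-k}\le L^2Q^2/M.$$

So every center $t_je+v_js$ is within $\|s\|L^2Q^2/M$ of the line through $o=(a-bt_1)s$ with direction $e+bs$.

Fix a linear functional $\lambda$ with $\lambda(e)=1$. The linear map

$$\Pi_b(x)=\Pi\Big(x-\frac{b\,\lambda(x)}{1+b\,\lambda(s)}\,s\Big)$$

vanishes on $e+bs$ and tends to $\Pi$ as $b\to0$. For large $M$, the width-$W$ network $g(\Pi_b(x-o))$ therefore has zero margin loss at radius $\kappa$ on every $P_{\omega,j}$. The required $M$ is uniform in $\xi,\zeta,a$.

**The summary cannot see a translation by $s$.** Take $A,B$ from Lemma 5, and let $l=\max A$. Define three bijections of $\mathbb Z^{2L+1}$:

- $\sigma_1$ adds $1$ to $\xi_l$ and adds $\sum_{k\le l}\zeta_kM^{l-k}$ to $a$. It fixes $(t_j,v_j)$ for $j>l$, so $f_B\circ\sigma_1=f_B$.
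- $\sigma_2$ adds $1$ to $\zeta_l$. It fixes $(t_j,v_j)$ for $j\le l$, so $f_A\circ\sigma_2=f_A$.
- $\tau$ adds $1$ to $a$. It translates every $P_{\omega,j}$ by $s$.

Direct computation gives $\sigma_1\circ\sigma_2=\tau\circ\sigma_2\circ\sigma_1$.

For large $R$, each of these maps changes the uniform law on $\Omega$ by at most $2/Q$ in total variation. Composing both terms of a difference of unit vectors with one of the maps therefore changes its $\Omega$-norm by $O(Q^{-1/2})$. Up to errors of this order, and writing $f=f_A$,

$$\begin{aligned}
\|f\circ\tau-f\|_\Omega&=\|f\circ\sigma_1\circ\sigma_2-f\circ\sigma_1\|_\Omega\\
&\le\|f\circ\sigma_1\circ\sigma_2-f\circ\sigma_2\|_\Omega+\|f-f\circ\sigma_1\|_\Omega\\
&=2\|f\circ\sigma_1-f\|_\Omega\\
&\le2\|f\circ\sigma_1-f_B\circ\sigma_1\|_\Omega+2\|f_B-f\|_\Omega\\
&=4\|f_A-f_B\|_\Omega .
\end{aligned}$$

So for large $Q$, some $\omega\in\Omega$ has $\mathrm{TV}(\mu_{\omega,A},\mu_{\tau\omega,A})\le8\sqrt\beta+5\delta$. Put $P=P_{\omega,A}$ and $P'=P_{\tau\omega,A}$. Both have $\mathrm{OPT}_\kappa=0$.

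**The attack.** Couple the two games as follows. For each test point, draw $j\in A$ and $i\in\mathbb Z_q$ uniformly, and put $c=t_je+v_js$. The clean example is $(c+p_i,\,y_i)$ under $P$, and $(c+p_{i+1}+s,\,y_{i+1})$ under $P'$. In both games the attacker submits the midpoint of the two feature vectors, which Lemma 4(1) permits.

Independently of the batch, couple the summaries so that they agree with probability at least $1-8\sqrt\beta-5\delta$. Use the same coins for $\Gamma$ in both games.

When the summaries agree, the outputs agree. Every test point with $y_i\ne y_{i+1}$ is then an error in one of the two games. By Lemma 4(3),

$$\mathrm{Risk}(P)+\mathrm{Risk}(P')\ge(1-8\sqrt\beta)\,\pi_e(\kappa')-6\delta.$$

One of $P,P'$ therefore satisfies the theorem. □

### D.2 Proof of Proposition 3

Let $\omega$ be uniform on $\{0,1\}^L$, and put $\theta=\sum_l\omega_l2^l$. Let $P_{\omega,j}$ be the point mass at $2^j+\sum_{l>j}\omega_l2^l$, with label $+1$ exactly when $\omega_j=1$. Positive points are at most $\theta$, and negative points are at least $\theta+2$. After scaling by $2\rho$, a threshold separates all levels with margin $\rho$.

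Take $A,B$ from Lemma 5 with $\delta=\varepsilon$. For $j\in A$, both the location of level $j$ and the distribution $P_{\omega,B}$ depend only on $(\omega_l)_{l>j}$. So a classifier trained on $P_{\omega,B}$ has average error $1/2$ on $P_{\omega,A}$. Training on $P_{\omega,A}$ instead changes this by at most

$$\mathbb E_\omega\mathrm{TV}(\mu_{\omega,A},\mu_{\omega,B})\le2\sqrt\beta+\varepsilon.\qquad\square$$

### D.3 Tools

**Proof of Lemma 4.** Choose a nearly optimal $X$ in the definition of $\pi_e(\kappa')$. Shrink $2X$ slightly and take a large sample. Since $\kappa'>\kappa$, the law of large numbers gives $k\ge3$ vectors $u_1,\dots,u_k$ of norm below $2$, with mean $s$, such that at least $(\pi_e(\kappa')-\delta/2)k$ of them satisfy $|u_a-s|_e>2\kappa$. Call these *long*.

These conditions are open. Since $k\ge3$ and $d\ge3$, a generic small perturbation also makes $u_a-s$, $u_b-s$ and $e$ linearly independent for all $a\ne b$.

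For a large even $J$, walk $J$ steps of $u_1-s$, then $J$ steps of $u_2-s$, and so on. The walk closes after $q=kJ$ steps. Its points $p_i$ satisfy part 1.

By linear independence, each run has only $O(1)$ points within $|\cdot|_e$-distance $2\kappa$ of another run, uniformly in $J$. So all but $O(1)$ points of the long runs are more than $2\kappa$ from every other point of the cycle. Give label $+1$ to those among them with even index, and label $-1$ to all remaining points. This gives part 2. Each positive point accounts for two label changes, which gives part 3 for large $J$. □

**Proof of Lemma 5.** We first find two disjoint sets of levels with close summaries, and then reorder them.

*Disjoint sets.* Fix $\omega$ and a set $I$ of levels. Draw $J=kn$ levels independently and uniformly from $I$, and draw one example from each. Split the examples into $k$ training sets $D_1,\dots,D_k$. These are independent samples from $P_{\omega,I}^n$. Let $\bar\mu=\frac1k\sum_i\mu_{D_i}$.

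Split each density $d\mu_{D_i}/d\mu_{\omega,I}$ according to whether it exceeds $K$. The small parts have second moment at most $K$, and the large parts have expected mass at most $\beta$. Hence

$$\mathbb E\,\mathrm{TV}(\bar\mu,\mu_{\omega,I})\le\beta+\tfrac12\sqrt{K/k}.$$

Let $A$ be the multiset of the $J$ levels. Given $A$, each $D_i$ uses $n$ levels sampled from $A$ without replacement. So $\mathbb E[\bar\mu\mid A]$ is within $n^2/J=n/k$ of $\mu_{\omega,A}$ in total variation. By convexity, two independent multisets $A,B$ satisfy

$$\mathbb E\|f_A-f_B\|_\Omega^2\le4\big(\beta+\tfrac12\sqrt{K/k}+n/k\big).$$

Fix $k$ large. When $I$ is large, the $2J$ levels are distinct with probability close to one. So every sufficiently large $I$ contains disjoint $J$-sets $A,B$ with $\|f_A-f_B\|_\Omega^2\le4\beta+\delta^2/2$.

*Reordering.* Color each $2J$-subset of $[L]$ by the table of inner products $\langle f_A,f_B\rangle$ of its $J$-subsets, indexed by position and rounded to multiples of $\gamma$. By Ramsey's theorem, for large $L$ there is a monochromatic set $I$ of any prescribed size.

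Reserve the top $J$ elements of $I$ to pad overlapping pairs to size $2J$. On the remaining elements, $\langle f_A,f_B\rangle$ depends, up to $\gamma$, only on the order pattern of $(A,B)$.

Consider two patterns of disjoint sets that differ by exchanging an element of $A$ with an adjacent element of $B$. Place all the other elements so that these two lie in a gap containing $2G+1$ points of $I$. Put the element of $B$ at the middle point. Let $\bar f_-$ and $\bar f_+$ be the averages of $f_A$ over the $G$ positions of the element of $A$ to its left and to its right.

Any two distinct vectors occurring in these averages have the same inner product, up to $\gamma$. So

$$\|\bar f_--\bar f_+\|_\Omega^2\le2/G+2\gamma.$$

Taking inner products with $f_B$ shows that the values of the two patterns differ by at most $2\gamma+\sqrt{2/G+2\gamma}$.

At most $J^2$ exchanges turn any disjoint pattern into the one with $\max A<\min B$. Start from the pair found in the first part, with $G$ large and $\gamma$ small. Since $\|f_A-f_B\|_\Omega^2=2-2\langle f_A,f_B\rangle$, we obtain $A,B$ with $\max A<\min B$ and $\|f_A-f_B\|_\Omega^2\le4\beta+\delta^2$. All the sizes chosen depend only on $n,K,\beta,\delta$. □
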